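# Time-Varying Coverage Control with Identical Agents: MPC Performance Bounds Independent of Fleet Size under a Speed Margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study coverage of an arbitrary time-varying density by $M$ identical agents that know the density $N$ steps ahead. The dynamics may be nonlinear and constrained, provided that travel time is at most distance divided by the top speed $V$, plus a maneuvering time $\delta$. The benchmark is the best plan that knows the entire future and moves at speed at most $(1-\epsilon)V$. We give a model predictive control (MPC) scheme which, if its finite-horizon problems are solved globally, is within a factor $1+O(\tau/(\epsilon^2N))$ of this benchmark, up to an additive $O(\tau V^2\delta^2/(\epsilon^2N))$ per unit of demand. Here $\tau$ is the time needed to cross the environment and $N\ge2\tau$. The constants do not depend on $M$, the density, or the mission length. For single integrators the additive term vanishes and the rate $\tau/N$ is optimal. The main step is a handover theorem: using a stable matching, a fleet can pass from one plan to another in one crossing time while staying near every point that both plans are near. A collision-free version holds against benchmarks with a sufficiently large clearance, with an additive term quadratic in that clearance. Counterexamples show that the speed margin, the additive term for inertial vehicles, and the homogeneity of the fleet cannot be dropped in general.

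## I. Introduction

*Coverage control* positions a fleet so that demand, described by a density, is close to some agent [2]. In applications such as mobility on demand and environmental monitoring, the density changes over time and can be predicted only for a limited period. Since agents cannot relocate instantly, good coverage now may leave the fleet badly placed later.

How far ahead must a fleet look to do almost as well as one that knows the whole future? One might expect the answer to grow with the number of agents, because an agent may be unable to leave its post until another takes over. We show that, for identical agents with a speed margin, a fixed number of crossing times suffices, up to a term that accounts for inertia.

### Related Work

Most methods for time-varying coverage track a centroidal Voronoi configuration [3]–[5]. Their guarantees concern local optimality at each instant. Eberhard et al. [1] combine a Lloyd-type planner with a tracking MPC for nonlinear constrained agents. They prove convergence to a locally optimal configuration for periodic densities. For nonperiodic densities they establish feasibility, safety, and finite-time partition updates, but give no bound on the coverage cost. That gap is our starting point.

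Performance bounds in economic MPC are typically additive and rely on turnpike or dissipativity properties [6], [7]. Additive bounds obtained from reachability alone are of little use for large fleets. In a planar area of diameter $D$, agents on a grid incur cost $O(D^2/M)$ per unit of demand, whereas an uncontrolled change of plan may incur $D^2$ for $\tau$ steps. The resulting error $D^2\tau/N$ can be small relative to the optimum only if $N\gg M\tau$.

Ratios of the form $1+O(1/N)$ are known in online optimization with predictions [8], including for nonconvex costs [9]. The latter result requires the stage cost to dominate a fixed multiple of the cost of moving to its minimizer. Coverage under a hard speed limit does not satisfy this condition. For online clustering with a movement penalty and no preview, Coester et al. [10] obtain the ratio $O(M)$, which is tight against adaptive adversaries. Offline clustering with bounded displacement is studied in [11]. To our knowledge, no earlier bound for speed-limited coverage with preview is multiplicative and uniform in both fleet size and density.

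Our proofs use several known ideas. Splicing two systems of paths by a stable matching [12] is a known route to Pym's linking theorem [13], [14]. Averaging over switching times appears in [8], [9], and tapered stage costs in place of terminal conditions appear in [7]. The collision argument uses the assignment principle of [15] and the Lovász local lemma [16].

### Contributions

The central result is a handover theorem (Theorem 1). It joins two plans in one crossing time and bounds the distance from every point to the fleet throughout the transition. The plans need not intersect, and no spare agents are used.

From it we derive the performance bound stated in the abstract for a two-layer scheme (Theorem 2). If the planner is only $\alpha$-approximate, the ratio is multiplied by $\alpha$. When all admissible states can be steered to one another, a weighted MPC without terminal constraints attains the same rate for sufficiently long horizons (Theorem 3). We also bound the loss from periodic operation (Corollary 1), add collision avoidance under a clearance condition (Theorem 4), and prove lower bounds (Theorem 5).

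### Outline

Section II formulates the problem and Section III constructs the handover. Sections IV and V treat nonperiodic and periodic densities. Section VI adds collision avoidance and Section VII gives lower bounds. Sections VIII and IX discuss the results and conclude. Longer proofs are in the appendix.

### Notation

We write $\mathbb N=\{0,1,\dots\}$, $\mathbb B_\Lambda$ for the Euclidean ball of radius $\Lambda$, and $\ominus$ for the Pontryagin difference. Times are integers unless stated otherwise.

## II. Problem Formulation

### A. Dynamics and Constraints

The environment $\mathbb A$ is a compact metric space of diameter $D>0$, such as a convex area or a road network. There are $M$ identical agents,
$$x_{i,t+1}=f(x_{i,t},u_{i,t}),\qquad x_{i,t}\in\mathbb X,\quad u_{i,t}\in\mathbb U, \tag{1}$$
with positions $p(x_{i,t})\in\mathbb A$. The maps $f,p$ are continuous and the sets $\mathbb X,\mathbb U$ are compact. A *plan* is a collection of $M$ trajectories satisfying (1). Collision constraints are added in Section VI.

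**Assumption 1.** There are $V>0$, $\delta\ge0$, and a compact set $\mathbb X^\circ\subseteq\mathbb X$ such that:

*I)* Every step of (1) changes the position by at most $V$.

*II)* For all $x,x'\in\mathbb X^\circ$ and every positive integer
$$\nu\ge \operatorname{dist}(p(x),p(x'))/V+\delta, \tag{2}$$
some trajectory of (1) goes from $x$ to $x'$ in exactly $\nu$ steps.

We call agents *kinematic* if the state is the position, $\mathbb A$ is geodesic, and every step of length at most $V$ is allowed. This includes single integrators in a convex area. Assumption 1 then holds with $\delta=0$ and $\mathbb X^\circ=\mathbb X$.

The assumption also covers vehicles that have room to stop and turn. Suppose each state in $\mathbb X^\circ$ can reach a steady state, and can be reached from one, within $\delta_0$ steps. Suppose any two of these steady states at distance $\rho$ can be joined within $\rho/V+\delta_0$ steps. Stopping, traveling, waiting, and restarting then gives (2) with $\delta=5\delta_0$. For a double integrator with acceleration bound $U$ in a convex area, one may take $\delta_0=2\lceil V/U\rceil+1$ and let $\mathbb X^\circ$ consist of the states at distance at least $V\delta_0$ from the boundary.

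As in [1], planning uses tightened constraints. Fix $\epsilon\in(0,1)$.

**Definition 1.** A *reference* is a plan whose states lie in $\mathbb X^\circ$ and whose positions change by at most $(1-\epsilon)V$ per step.

Let $\mathcal R$ be the set of references defined for all $t\in\mathbb N$ that start at the initial fleet state $x_0$. We assume throughout that $\mathcal R$ is nonempty.

### B. Coverage Control with Preview

The density at time $t$ is any finite nonnegative measure $\phi_t$ on $\mathbb A$, with mass $m_t$. For a fleet state $x_t$, let $\operatorname{dist}(q,x_t)$ be the distance from $q$ to the nearest agent. The locational cost under the Voronoi partition is
$$H_t(x_t)=\int_{\mathbb A}\operatorname{dist}(q,x_t)^2\,\phi_t(dq).$$
Set
$$J_T(x)=\sum_{t<T}H_t(x_t),\qquad \Phi_T=\sum_{t<T}m_t .$$
A *finite mission* is a density that vanishes for all large $t$. For it, $J$ and $\Phi$ denote the total sums, and $J^\star=\inf_{r\in\mathcal R}J(r)$.

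A *controller with preview $N\ge1$* chooses the inputs at time $t$ as a deterministic function of $x_0$ and $\phi_0,\dots,\phi_{t+N-1}$.

## III. Handover Between Plans

To change from a plan $A$ to a plan $B$, we must decide which agent takes which new trajectory, and when. Each trajectory of $A$ should be abandoned late and each trajectory of $B$ should be occupied early. A stable matching reconciles these preferences.

**Lemma 1** (Gale and Shapley [12]). Consider a finite bipartite multigraph in which each vertex strictly ranks its incident edges. There is a matching $S$ such that every edge outside $S$ has an endpoint that is matched in $S$ by an edge it ranks higher.

*Proof.* While some unmatched left vertex has an edge it has not yet offered, it offers its best such edge. Each right vertex holds its best offer and rejects the others. Every edge is offered at most once, so the process ends. Let $S$ consist of the held edges. A rejected edge is outranked at its right endpoint. An edge never offered is outranked at its left endpoint. ∎

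**Theorem 1.** Let Assumption 1 hold and let $\tau=\lceil D/V+\delta\rceil$. On the window $[0,\tau]$, let $A$ be a plan with states in $\mathbb X^\circ$ and let $B$ be a reference. There is a plan $Z$ with $Z_0=A_0$ and, up to relabeling, $Z_\tau=B_\tau$, such that
$$\operatorname{dist}(q,Z_t)\le\frac3\epsilon\big(\operatorname{dist}(q,A_t)+\operatorname{dist}(q,B_t)+V\delta\big) \tag{3}$$
for all $q\in\mathbb A$ and $t\in[0,\tau]$.

*Proof.* Let $a_i(t)$ and $b_j(t)$ be the positions in $A$ and $B$.

*Part 1: Construction.* For a triple $(i,j,t)$, put
$$\rho=\operatorname{dist}(a_i(t),b_j(t)),\qquad \nu=\max\Big\{1,\Big\lceil\frac{\rho+V\delta}{\epsilon V}\Big\rceil\Big\}.$$
Then
$$\operatorname{dist}(a_i(t),b_j(t+\nu))\le\rho+(1-\epsilon)V\nu\le V(\nu-\delta)$$
whenever $t+\nu\le\tau$. By (2), an agent can therefore leave trajectory $i$ of $A$ at time $t$ and reach the full state of trajectory $j$ of $B$ at time $t+\nu$.

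Make each triple with $t+\nu\le\tau$ an edge between left vertex $i$ and right vertex $j$. Left vertices prefer larger $t$. Right vertices prefer smaller $t+\nu$ and, among equal values, smaller $\rho$. Break the remaining ties arbitrarily, and take $S$ from Lemma 1.

For $(i,j,t)\in S$, agent $i$ follows $A$ until time $t$, performs this maneuver, and then follows trajectory $j$ of $B$. Equally many vertices are unmatched on the two sides. Pair them arbitrarily, and steer the corresponding agents directly from their states in $A_0$ to their states in $B_\tau$. This is possible by the choice of $\tau$, and it completes the definition of $Z$. Each trajectory $j$ of $B$ is joined by one agent at a time $\beta_j\le\tau$.

*Part 2: Distance bound.* Fix $q$ and $t$. Choose $a_i(t)$ and $b_j(t)$ nearest to $q$, at distances $d_A$ and $d_B$. Let $\rho\le d_A+d_B$ and $\nu$ belong to the triple $(i,j,t)$.

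If $i$ is matched by an edge with departure time at least $t$, then an agent is at $a_i(t)$ at time $t$, and (3) holds. Otherwise, at least one of the following is true:

- (a) $\beta_j\le t+\nu-1$.
- (b) Vertex $j$ is matched by an edge $(i',j,t')$ with $t'+\nu'=t+\nu$ and $\rho'\le\rho$.

Indeed, if $t+\nu>\tau$, then (a) holds. If $t+\nu\le\tau$, then $(i,j,t)$ is an edge outside $S$ that is not outranked at $i$. It is therefore outranked at $j$, which gives (a) or (b).

Consider the agent that joins trajectory $j$. Its distance from $b_j$ changes by at most $(2-\epsilon)V$ per step. In case (a), this distance is zero from time $\beta_j$ onward. In case (b), we have $1\le\nu'\le\nu$, so $0\le t'-t\le\nu-1$, and the distance at time $t'$ is $\rho'\le\rho$. In both cases the distance at time $t$ is at most
$$\rho+(2-\epsilon)V(\nu-1)\le\rho+\frac{2-\epsilon}{\epsilon}(\rho+V\delta)\le\frac2\epsilon(\rho+V\delta).$$
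Adding $d_B$ proves (3). ∎

The construction needs at most $M^2\tau$ offers and does not use the density. It applies on any window of $\tau$ steps. Squaring (3) and integrating gives
$$H_t(Z_t)\le\kappa\big(H_t(A_t)+H_t(B_t)+\ell^2m_t\big), \tag{4}$$
where
$$\kappa=27/\epsilon^2,\qquad \ell=V\delta. \tag{5}$$

## IV. Nonperiodic Coverage MPC

### A. Control Architecture

The upper layer computes references on overlapping windows. The lower layer follows them and performs one handover per overlap.

Let $N\ge2\tau$, $n=\lfloor N/(2\tau)\rfloor$, and $L=n\tau$. *Block* $k$ consists of the times $kL,\dots,(k+1)L-1$. It is divided into *slots* $j=0,\dots,n-1$ of length $\tau$. Define
$$\omega_k(t)=\begin{cases}(j+\kappa)/n,& t\text{ in slot }j\text{ of block }k-1,\\ (n-1-j+\kappa)/n,& t\text{ in slot }j\text{ of block }k,\\ 0,&\text{otherwise.}\end{cases}$$
The $k$th planning problem is
$$\min_r\ F_k(r):=\sum_{t\ge0}\omega_k(t)H_t(r_t). \tag{6}$$
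For $k\ge1$, the minimum is over references on $[(k-1)L,(k+1)L]$, with both endpoints free. For $k=0$, it is over references on $[0,L]$ starting at $x_0$. The planner returns a feasible $r^k$ whose value is at most $\alpha\ge1$ times the minimum.

**Algorithm 1: Coverage MPC with Handovers.** Compute $r^0$. At each time $kL$:

1. Compute $r^{k+1}$ from (6).
2. For each slot $j$ of block $k$, let $g_j$ and $g'_j$ be the unweighted costs of $r^k$ and $r^{k+1}$. Let $\mu_j$ be the sum of $\ell^2m_t$ over the slot.
3. Choose $\sigma\in\{0,\dots,n-1\}$ minimizing
$$G_\sigma=\sum_{j<\sigma}g_j+\kappa(g_\sigma+g'_\sigma+\mu_\sigma)+\sum_{j>\sigma}g'_j .$$
4. Follow $r^k$ before slot $\sigma$, hand over during slot $\sigma$, and follow $r^{k+1}$ afterwards.

Step 1 uses densities up to time $kL+2L-1$, so preview $N$ suffices.

### B. Theoretical Analysis

**Theorem 2.** Let Assumption 1 hold, let $N\ge2\tau$, and let the planner be $\alpha$-approximate. For every $M$ and every density, Algorithm 1 has the following properties.

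*I)* (Feasibility) All planning problems are feasible, and the closed loop $x$ satisfies (1).

*II)* (Performance) For every $r\in\mathcal R$ and $T\in\mathbb N$,
$$J_T(x)\le\alpha\Big(1+\frac{2\kappa}n\Big)J_{T+N}(r)+\frac\kappa n\,\ell^2\,\Phi_{T+N}. \tag{7}$$

*Proof.* *I)* The restriction of any $r\in\mathcal R$ is feasible in (6). By Theorem 1 and induction, the fleet state at time $kL$ is $r^k_{kL}$ up to relabeling. Since the agents are identical, Step 4 is admissible.

*II)* By (4), the cost in block $k$ is at most $\min_\sigma G_\sigma$. This minimum is at most the average
$$\frac1n\sum_\sigma G_\sigma=\sum_j\Big(\frac{n-1-j+\kappa}{n}\,g_j+\frac{j+\kappa}{n}\,g'_j+\frac\kappa n\,\mu_j\Big).$$
The first two coefficients are the weights $\omega_k$ and $\omega_{k+1}$. Summing over the first $K=\lceil T/L\rceil$ blocks yields
$$J_T(x)\le\sum_{k=0}^K F_k(r^k)+\frac\kappa n\ell^2\Phi_{KL}\le\alpha\sum_{k=0}^KF_k(r)+\frac\kappa n\ell^2\Phi_{KL}.$$
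At each time the weights sum to at most $1+2\kappa/n$. They vanish from time $(K+1)L\le T+N$ onward. This proves (7). ∎

Since $n\ge N/(4\tau)$, every finite mission satisfies
$$J(x)\le\alpha\Big(1+\frac{216\,\tau}{\epsilon^2N}\Big)J^\star+\frac{108\,\tau}{\epsilon^2N}\,V^2\delta^2\,\Phi. \tag{8}$$
For kinematic agents, (8) is a pure competitive ratio. For other vehicles, the last term can be absorbed into the ratio whenever the benchmark's root-mean-square service distance $\sqrt{J^\star/\Phi}$ is at least $V\delta$. Dividing (7) by $T$ gives the corresponding bound on long-run average cost.

### C. Single-Layer MPC

If $\mathbb X^\circ=\mathbb X$, the handover is needed only in the analysis. Let $N=n\tau$. Every $\tau$ steps, solve
$$\min_z\ \sum_{j=0}^{n-1}w_j\sum_{t'=t+j\tau}^{t+(j+1)\tau-1}H_{t'}(z_{t'}) \tag{9}$$
over all plans $z$ on $[t,t+N]$ that start at the current state. Apply the first $\tau$ inputs. There is no terminal constraint and no tightening.

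**Theorem 3.** Let Assumption 1 hold with $\mathbb X^\circ=\mathbb X$, and let $n\ge\kappa^2$. There are positive weights $w_j$, depending only on $n$ and $\kappa$, with the following property. If (9) is solved globally, then it is recursively feasible, and for every $r\in\mathcal R$ and $T\in\mathbb N$,
$$J_T(x)\le\Big(1+\frac{64\kappa}n\Big)J_{T+2N}(r)+\frac{32\kappa}n\,\ell^2\,\Phi_{T+2N}.$$

The weights and the proof are given in Appendix A.

## V. Periodic Coverage

Handing a reference over to a shifted copy of itself bounds the loss from periodic operation. Let $\bar J(x)=\limsup_{T\to\infty}J_T(x)/T$.

**Corollary 1.** Let Assumption 1 hold, and let the density have period $T\ge\tau$ and mean mass $\bar m$. For every $r\in\mathcal R$ and $\eta>0$, there is a plan $z$, with free initial state and $T$-periodic up to relabeling, such that
$$\bar J(z)\le\Big(1+\frac{2\kappa\tau}T\Big)\bar J(r)+\frac{\kappa\tau}T\,\ell^2\bar m+\eta .$$

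*Proof.* Write $h_t=H_t(r_t)$ and fix $t_0$. During $[t_0,t_0+\tau]$, hand over from $t\mapsto r_{t+T}$ to $r$. Then follow $r$ until time $t_0+T$. This plan starts and ends at $r_{t_0+T}$, up to relabeling, so it extends periodically in that sense. By (4), one period costs at most
$$\kappa\sum_{t=t_0}^{t_0+\tau-1}(h_{t+T}+h_t+\ell^2m_t)+\sum_{t=t_0+\tau}^{t_0+T-1}h_t .$$
The upper Cesàro limit of this expression over $t_0$ is at most $(T+2\kappa\tau)\bar J(r)+\kappa\tau\ell^2\bar m$. Some $t_0$ therefore gives the claim. ∎

Relabeling is essential. Take two kinematic agents and two unit masses at opposite points of a circle of diameter greater than $2V$. Let the masses make half a turn per period, at speed at most $(1-\epsilon)V$. Following them costs zero, and every zero-cost plan keeps each agent with its own mass. The constraint $x_{i,0}=x_{i,T}$ used in [1] therefore excludes all zero-cost plans in this example.

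## VI. Collision Avoidance

We now require, at every sampling time,
$$\|p(x_{i,t})-p(x_{j,t})\|\ge2R\qquad(i\ne j). \tag{10}$$

**Assumption 2.** The environment is a subset of Euclidean $\mathbb R^d$ with $d\ge2$, and $\mathbb A^\circ=p(\mathbb X^\circ)$ is convex.

A reference is *$\Lambda$-clear* if, at every time, its positions lie in $\mathbb A^\circ\ominus\mathbb B_\Lambda$ and are pairwise at least $\Lambda$ apart. Put
$$h=\max\{1,\lceil4\delta/\epsilon\rceil\},\qquad \bar R=R+Vh.$$

**Proposition 1.** There is a universal constant $c_0$ with the following property. Let Assumptions 1 and 2 hold, and let $\Lambda\ge c_0\epsilon^{-3}\bar R$. There is an integer $\tau\le2D/V+9\Lambda/(\epsilon V)$ such that any two $\Lambda$-clear references $A,B$ on a window of $\tau$ steps admit a handover satisfying (10) and (4), with
$$\kappa=3072/\epsilon^2,\qquad\ell=\Lambda .$$

The proof is in Appendix B.

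**Theorem 4.** Under the conditions of Proposition 1, suppose that some $r\in\mathcal R$ is $\Lambda$-clear. Restrict (6) and $\mathcal R$ to $\Lambda$-clear references, and use the handover and constants of Proposition 1. Then Theorem 2 and Corollary 1 hold, and the resulting plans satisfy (10).

*Proof.* Both proofs use only (4) and the fact that restrictions, shifts, and relabelings of references are references. These operations preserve clearance. The resulting plans consist of $\Lambda$-clear references and collision-free handovers. ∎

## VII. Lower Bounds

**Theorem 5.** The following hold for every preview $N\ge1$ and every controller, regardless of its computing power. No collision constraints are imposed.

*I)* (Rate) For two kinematic agents in a Euclidean ball of diameter $D\ge16V$, some finite mission has $J^\star>0$ and
$$J\ge\Big(1+\frac{D}{384\,VN}\Big)J^\star .$$

*II)* (Short preview) For one kinematic agent in a Euclidean ball of diameter $D>2VN$, some finite mission has $J>0=J^\star$.

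*III)* (Inertia) Consider planar double integrators with speed bound $V$ and acceleration bound $U\le(1-\epsilon)V/4$, and let $\eta\in(0,1]$. There are a fleet size, a disc, and an initial state, all independent of $N$ and the controller, for which some finite mission has $J>0$ although a reference with acceleration at most $\eta U$ has zero cost.

*IV)* (Speed margin) For one kinematic agent on a circular road of length $2D\ge4V$, with $\epsilon=0$, no finite constant $c$ gives $J\le cJ^\star$ on all finite missions.

*V)* (Heterogeneity) For two kinematic agents on a sufficiently long interval, with top speeds $V_2<(1-\epsilon)V_1$ and reference speeds $(1-\epsilon)V_i$, some finite mission has $J>0=J^\star$.

The proof is in Appendix C. For kinematic agents in a ball with $D\ge16V$, fixed $\epsilon$, and $N\ge2\tau$, part I and (8) show that the best ratio valid for all fleet sizes is $1+\Theta(\tau/N)$.

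## VIII. Discussion

### A. Preview and Computation

Theorem 2 reduces coverage over an unlimited horizon to planning over a fixed number of crossing times. It needs no periodicity, smoothness, dissipativity, or uniqueness of optimal configurations.

It does not make the finite-horizon problem easy, since (6) contains static $k$-means. Any planner that returns references can be used, including a Lloyd-type method, but we prove no value of $\alpha$ for such methods. The matching itself can be computed by exchanging offers between agents.

### B. Limitations

The results assume exact dynamics and exact predictions within the preview. The constants are conservative. In particular, our proof gives $c_0$ of order $10^8$, so Theorem 4 establishes independence of fleet size but does not provide a practical clearance.

Part IV of Theorem 5 shows that the speed margin cannot be removed for general environments. We leave open whether it can be removed for kinematic agents in a convex Euclidean area, and what the best dependence on $\epsilon$ is.

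## IX. Conclusion

A fleet of identical agents with a speed margin can change plans in one crossing time, with a loss in coverage that does not grow with its size. With globally solved planning problems, this gives kinematic agents the order-optimal ratio $1+O(\tau/N)$ for every time-varying density and any fixed margin. For vehicles satisfying the steering assumption, and under collision constraints with sufficient clearance, the same rate holds up to an additive term set by the maneuvering length or the clearance.

## Appendix

### A. Proof of Theorem 3

*Part 1: Weights.* Let $P=n+\lceil2\kappa\rceil$, and set
$$Q_1=0,\qquad Q_j=\frac{2}{P-j+1}\quad(2\le j\le n-1),\qquad Q_n=1.$$
Let $\pi_j=Q_{j+1}-Q_j$ for $1\le j<n$, and let $\pi_n=0$. A random index $\sigma$ with distribution $\pi$ satisfies $\Pr(\sigma<j)=Q_j$. Define
$$w_0=1,\qquad w_j=w_{j-1}\big(1-Q_j+(\kappa-1)\pi_j\big)\quad(1\le j\le n).$$
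Then $w_0,\dots,w_{n-1}>0$ and $w_n=0$. We claim that
$$\theta:=\sum_{j=1}^{n-1}w_{j-1}\pi_j\le32/n. \tag{11}$$

For $j\le n-1$ we have $Q_j\le1/\kappa$, and hence $w_j/w_{j-1}\le(1-Q_j)(1+\kappa\pi_j)$. Also, $\sum_{j\le n-2}\pi_j=Q_{n-1}\le1/\kappa$. For $1\le j\le n-2$ it follows that
$$w_j\le e\prod_{l=2}^j(1-Q_l)=e\,\frac{(P-j)(P-j-1)}{(P-1)(P-2)} .$$
The first term of $\theta$ is at most $2/n$. For $2\le j\le n-2$ we have $\pi_j=2/((P-j)(P-j+1))$, so each of these terms is at most $2e/n^2$. The last term is at most $w_{n-2}\le9e\kappa^2/n^2$. Since $n\ge\kappa^2$, we obtain $\theta\le(2+11e)/n\le32/n$.

*Part 2: Performance.* Number the slots of length $\tau$ consecutively from time zero. Let $o_l$ be the cost of $r$ in slot $l$, and let $\mu_l$ be the sum of $\ell^2m_t$ there. Let $c^k_0,\dots,c^k_{n-1}$ be the slot costs of the optimal prediction at time $k\tau$, and put $W_k=\sum_jw_jc^k_j$. Initially $r$ is feasible, so $W_0\le\sum_jw_jo_j$.

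At time $(k+1)\tau$, each $\sigma\in\{1,\dots,n-1\}$ gives a feasible candidate. It follows the previous prediction before slot $k+\sigma$, hands over to $r$ during that slot, and follows $r$ afterwards. Theorem 1 applies because $\mathbb X^\circ=\mathbb X$. This proves recursive feasibility.

Average the candidates' costs using $\pi$ and (4). For $j\ge1$, the coefficient of $c^k_j$ is $w_{j-1}(1-Q_j-\pi_j+\kappa\pi_j)=w_j$. Therefore
$$W_{k+1}\le W_k-c^k_0+\sum_{j=1}^n\big(\gamma_jo_{k+j}+\kappa w_{j-1}\pi_j\mu_{k+j}\big),$$
where
$$\gamma_j=w_{j-1}(Q_j+\kappa\pi_j)=w_{j-1}-w_j+(2\kappa-1)w_{j-1}\pi_j\ge0 .$$
Sum over $k<K=\lceil T/\tau\rceil$, and use $W_K\ge0$ and the bound on $W_0$. With $w_l=0$ for $l\ge n$, the total coefficient of $o_l$ is at most
$$w_l+\sum_{j=1}^{\min\{l,n\}}\gamma_j\le1+2\kappa\theta .$$
The coefficient of $\mu_l$ is at most $\kappa\theta$. Only times before $(K+n)\tau\le T+2N$ occur. Since $J_T(x)\le\sum_{k<K}c^k_0$, the result follows from (11). ∎

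### B. Proof of Proposition 1

We construct nominal paths with bounded crowding, perturb them to separate them, and then track them with the vehicles. Take $c_0=4\cdot10^8$. In particular, $V\le Vh\le\bar R\le\Lambda/4$.

Let $s$ be the least multiple of $h$ with $s\ge2\Lambda/(\epsilon V)$, so that $s\le3\Lambda/(\epsilon V)$. Let $\tau_1$ be the least multiple of $s$ with $\tau_1\ge2D/V$. We use the window $[-s,\tau_1+s]$, whose length $\tau$ satisfies the stated bound.

*Part 1: Nominal paths.* Follow $A$ on $[-s,0]$ and $B$ on $[\tau_1,\tau_1+s]$. For a triple $(i,j,t)$ with $0\le t\le\tau_1$, put
$$\rho=\|a_i(t)-b_j(t)\|,\qquad \nu=\Big\lceil\frac{2(\rho+\Lambda)}{\epsilon V}\Big\rceil,\qquad \lambda=V\nu\le\frac{3(\rho+\Lambda)}\epsilon .$$
Call the triple a *contact* if $t+\nu\le\tau_1$. Its *transit* is the uniform straight motion from $a_i(t)$ to $b_j(t+\nu)$. The transit has speed at most $(1-\epsilon/2)V$ and stays within $\lambda$ of $a_i(t)$.

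Two contacts *conflict* if both $V|t-t'|$ and $\|a_i(t)-a_{i'}(t')\|$ are at most $2(\lambda+\lambda')$. Scan the contacts in order of increasing $\lambda$, keeping each one that conflicts with none kept earlier. If two kept transits overlap in time, then $V|t-t'|\le\lambda+\lambda'$. Their starting points are thus more than $2(\lambda+\lambda')$ apart, and the transits stay more than $\lambda+\lambda'\ge\Lambda$ apart.

Apply Lemma 1 to the kept contacts, with left vertices preferring larger $t$ and right vertices preferring smaller $t+\nu$. Matched paths follow $A$, their transit, and then $B$.

Pair the unmatched positions $a_i(0)$ and $b_j(\tau_1)$ so as to minimize the sum of squared distances, and join them by uniform straight motions. These have speed at most $V/2$. As in [15], optimality gives $\langle a-a',b-b'\rangle\ge0$ for any two assigned pairs $(a,b)$ and $(a',b')$. Hence, for $\zeta\in[0,1]$,
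$$\|(1-\zeta)(a-a')+\zeta(b-b')\|^2\ge\big((1-\zeta)^2+\zeta^2\big)\Lambda^2\ge\Lambda^2/2 .$$

All nominal paths stay in the convex set $\mathbb A^\circ\ominus\mathbb B_\Lambda$ and have speed at most $(1-\epsilon/2)V$. At every time they split into four groups: those on $A$, those on $B$, those in a transit, and the unmatched ones. Each group is $\Lambda/2$-separated. By comparing volumes, a ball of radius $\varrho$ contains at most
$$4(1+4\varrho/\Lambda)^d \tag{12}$$
nominal positions.

*Part 2: Coverage.* For each kept contact, stability gives a path at $a_i(t)$ at time $t$, or a path at $b_j(t+\nu)$ at time $t+\nu$. In either case, some path is within $2\lambda$ of $a_i(t)$ at time $t$.

A discarded contact conflicts with a kept one that has $\lambda'\le\lambda$. The path serving the kept contact is therefore within $2\lambda+4\lambda+4\lambda=10\lambda$ of $a_i(t)$ at time $t$. If a triple is not a contact, the path ending at $b_j(\tau_1)$ is within $2\lambda+\rho\le3\lambda$ of $a_i(t)$ at time $t$.

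Choose $i,j$ nearest to $q$, as in Theorem 1. Some nominal position is then within
$$d_A+10\lambda\le\frac{31}\epsilon(d_A+d_B+\Lambda) \tag{13}$$
of $q$. The right-hand bound also holds on the two outer segments.

*Part 3: Separation.* For each path $i$ and each $k=0,\dots,\tau_1/s$, draw $\xi_{i,k}$ independently and uniformly from $\mathbb B_{\Lambda/4}$. Add to path $i$ the piecewise linear offset that equals $\xi_{i,k}$ at time $ks$ and zero at both ends of the window. Offsets have speed at most $\epsilon V/4$. The perturbed paths thus stay in $\mathbb A^\circ$ and have speed at most $(1-\epsilon/4)V$. On the outer segments they are at least $\Lambda/2\ge2\bar R$ apart.

For each pair of paths and each inner segment $[ks,(k+1)s]$, consider the event that the pair comes closer than $2\bar R$ during the segment. This is possible only if the nominal distance at time $ks$ is at most
$$2\bar R+\Lambda/2+2Vs\le7\Lambda/\epsilon .$$
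Discard the other events. By (12), each path has at most $\Delta=4(29/\epsilon)^d$ partners per segment. Each event depends on four random vectors, and each vector occurs in at most $2\Delta$ events. Thus an event shares variables with at most $8\Delta$ events, including itself.

To bound the probability of an event, interpolate the paths linearly in real time. Place a grid of spacing $\bar R/V$ on the segment. It has at most $1+Vs/\bar R\le4\Lambda/(\epsilon\bar R)$ points. If the event occurs, the distance is below $4\bar R$ at some grid point.

At a fixed time, one of the first path's two random vectors has coefficient at least $1/2$. Conditional on all other vectors, a distance below $4\bar R$ confines that vector to a ball of radius $8\bar R$. Each event therefore has probability at most
$$p_0=\frac{4\Lambda}{\epsilon\bar R}\Big(\frac{32\bar R}\Lambda\Big)^d=\frac{128}\epsilon\Big(\frac{32\bar R}\Lambda\Big)^{d-1}.$$

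The local lemma [16] states that finitely many events of probability at most $p_0$, each mutually independent of all but at most $K-1$ others, can all be avoided if $ep_0K\le1$. Here $K=8\Delta$, and
$$8e\Delta p_0\le4096\cdot29\,e\,(928/c_0)^{d-1}\epsilon^{2d-4}\le1$$
for $d\ge2$. Fix offsets that avoid all the events.

*Part 4: Tracking.* At each multiple of $h$, choose states in $\mathbb X^\circ$ at the perturbed positions. At the two ends of the window, use the states of $A$ and $B$. Consecutive positions are at most $(1-\epsilon/4)Vh\le V(h-\delta)$ apart, so (2) joins the chosen states.

Every time is within $h/2$ of a multiple of $h$. Each vehicle therefore stays within $Vh$ of its perturbed path, and distinct vehicles stay at least $2\bar R-2Vh=2R$ apart. Each vehicle is also within $\Lambda$ of its nominal path. Thus (13) holds for the vehicles with $32$ in place of $31$. Squaring and integrating gives (4). ∎

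### C. Proof of Theorem 5

In each construction the density vanishes before a time $t_0$, chosen large enough for the comparison reference to get into position. The closed-loop state at time $t$ does not depend on the density at times $t+N$ and later.

*I)* Let $c=D/2$, and identify a diameter with $[-c,c]$. All demand lies on this diameter, so projecting the agents onto it cannot increase costs or speeds. For $t_0\le t<t_0+N$, place unit masses at $-c,0,c$. Let $y_1,y_2$ be the projected positions and let $y=y_1+y_2$.

If one agent serves both endpoints, the stage cost is at least $2c^2$. If agent 1 serves $-c$ and $0$ while agent 2 serves $c$, the cost is
$$\tfrac12c^2+2(y_1+c/2)^2+(y_2-c)^2\ge\tfrac12c^2+\tfrac23(y-c/2)^2 .$$
The remaining cases are symmetric. Hence the stage cost is always at least $c^2/2$, and it is at least $c^2/2+c^2/24$ when $|y|\le c/4$.

By symmetry, assume $y\le0$ at time $t_0$. At time $t_0+N$, place masses $D/V$ at $-c/2$ and $c$, and end the mission. Resting at these two points is optimal, so $J^\star=Nc^2/2$.

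If $y\le c/4$ at the final time, one of the final masses is at least $c/8$ from both agents. This costs at least $Dc^2/(64V)$. Otherwise, $y$ passes from at most $0$ to more than $c/4$ in steps of at most $2V$. It then lies in $(0,c/4]$ at no fewer than $\lfloor c/(8V)\rfloor\ge D/(32V)$ times before the final one. In both cases $J-J^\star\ge Dc^2/(768V)$, as claimed.

*II)* Some point of the ball is at least $D/2$ from the agent's position at time $t_0$. Place a unit mass there at time $t_0+N$. The agent cannot reach it, whereas a reference can wait there.

*III)* Identify the plane with $\mathbb C$. Let $\vartheta=2\pi/M$, and choose $\varrho$ so that the polygon with vertices $\varrho e^{\mathrm il\vartheta}$, $l=0,\dots,M-1$, has side $3U$. The agents start at rest on its vertices.

For $\sigma\in\{0,1\}$, define a plan $r^\sigma$ in which, for $t\ge t_0$, agent $l\ne0$ is at $\varrho e^{\mathrm i(l+\sigma t)\vartheta}$ and agent $0$ is at $\varrho_te^{\mathrm i\sigma t\vartheta}$. Here $\varrho_t=\varrho$ up to time $t_0+M+N$. It then increases slowly and equals $\varrho+2U$ from some time $t_1$ onward. Before $t_0$, the plan $r^1$ gradually sets the polygon rotating.

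As $M\to\infty$, the speeds of circular motion at these radii tend to $3U$ and the accelerations tend to zero. For large $M$ and sufficiently slow transitions, both plans therefore have speed at most $4U$ and acceleration at most $\eta U$. In a sufficiently large disc they are references.

Let mission $\sigma$ place unit masses at the positions of $r^\sigma$ for $t_0\le t\le t_1+2$. These masses are always at least $3U$ apart. Suppose the controller has zero cost on mission $\sigma$, so that exactly one agent occupies each mass at each of these times.

Consider the agent on the outer mass at time $t=t_1+1$. Its positions satisfy $|p_{t+1}-2p_t+p_{t-1}|\le U$. If $p_{t-1}$ or $p_{t+1}$ had modulus $\varrho$, the left side would be at least $2U$. This agent therefore coincides with agent $0$ of $r^\sigma$ at three consecutive times.

Two admissible position sequences that agree at times $t$ and $t+1$ differ by at most $2U$ at time $t-1$. If both occupy masses at that time, they occupy the same one. By backward induction, the agent coincides with agent $0$ of $r^\sigma$ from time $t_0$ onward.

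The two missions agree up to time $t_0+M+N$, so their closed loops agree up to time $t_0+M$. If both had zero cost, this common motion would contain one agent resting at a vertex and another circling the polygon. They would meet during $[t_0,t_0+M]$ and leave some mass unoccupied, which is a contradiction.

*IV)* Let a unit mass move around the road at speed $V$ during $[t_0,t_0+N]$. Here $J^\star=0$, so a controller with a finite ratio must be on the mass at time $t_0$.

Now add, at time $t_0+N$, a mass $D^2/\rho^2$ at distance $\rho\le D/2$ ahead of the first. The state at $t_0$ is unchanged. A reference that stays $\rho$ ahead has cost $(N+1)\rho^2$.

Lift the motion to the real line. The agent's lead over the unit mass starts at zero and changes by an amount in $[-2V,0]$ per step. If the final lead is at least $-D$, the agent ends at least $\rho$ from the added mass. Otherwise, it is at some time at least $D-V\ge D/2$ from the unit mass. In both cases $J\ge D^2/4$. Letting $\rho\to0$ proves the claim.

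*V)* Place two stationary unit masses more than $V_1$ apart during $[t_0,t_0+N-1]$. Zero cost requires each agent to occupy one of them throughout. At time $t_0+N$, move the mass held by the slower agent outward by $(1-\epsilon)V_1$, and keep the other in place. Neither agent can reach the displaced mass. A reference with the opposite assignment has zero cost. ∎
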